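# Coarsening Cyclic Linear Causal Models with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracting the feedback loops of a causal graph produces a directed acyclic graph (DAG), its condensation. In linear models, the condensation is known to be identifiable when the noise terms are independent and at most one is Gaussian. We determine what remains identifiable when both assumptions are removed, placing nodes with dependent noise in a common cluster. For every distribution not carried by a hyperplane, the linear models generating it have a unique finest partition into strongly connected components, and we list all condensations on that partition. The models whose noise cannot be split further also have a unique coarsest condensation. This yields a necessary and sufficient condition for identifiability, with no faithfulness, density or moment assumption. In particular, "at most one Gaussian node" can be weakened to "no two adjacent Gaussian nodes". When latent confounders connect different feedback loops of a non-Gaussian model, the condensation of the directed graph itself is invariant for generic edge weights, but not for all weights. The finest partition is read from the zero pattern of one matrix, which gives an $O(nd^2+d^3)$ estimator with a finite-sample guarantee.

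## 1 Introduction

Observational data rarely determine the graph of a linear structural causal model (SCM) with feedback. Even for independent non-Gaussian noise, cycles can be reversed without changing the distribution (Lacerda et al., 2008). One can still hope to recover the strongly connected components (SCCs) and the DAG between them.

Madaleno, Pereira and Markham (2026, Theorem 1) prove that this is possible. If two linear SCMs have *independent* noise terms, *at most one of them Gaussian*, and induce the same distribution, then their condensations agree. Their proof uses independent component analysis (ICA), which needs both hypotheses. They leave open what happens under latent confounding, and what happens with several Gaussian noise terms. The second question goes back to Lacerda et al.

The hypotheses cannot simply be deleted, since an isolated edge between two Gaussian variables can be reversed. The task is to find exactly which cluster-level structure a distribution determines.

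**Contributions.**

- **Floor and ceiling (Theorem 1, §4.1).** For an arbitrary non-degenerate distribution, we characterize the ancestral relations that hold in every linear model. We also characterize those that hold in at least one model with irreducible noise blocks. The corresponding finest and coarsest partitions are both attained.
- **Condensation identifiability (Theorem 2, §4.2).** We give necessary and sufficient conditions that allow any number of Gaussian nodes and dependent noise. The theorem of Madaleno et al. is a special case.
- **Latent confounders (Theorem 3, §4.3).** For non-Gaussian noise, the invariance holds for all weights if each confounder acts inside one SCC. If confounders cross SCCs, it holds for generic weights and can fail otherwise.
- **Recovery without ICA (Theorem 4, §4.4).** A covariance matrix and a reweighted covariance matrix determine the finest partition. No search over subsets is needed, whatever the cluster sizes.

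We review earlier work in §2, fix the model in §3, state the results in §4 and discuss their limits in §5. Complete proofs are in Appendix A.

## 2 Related Work

**Condensations of cyclic models** were shown to be invariant by Sharifian et al. (2025) and Madaleno et al. (2026). Oh et al. (2026) prove that the ancestral sets are those passing a residual-independence test, and obtain matching sample bounds for sparse graphs. They assume independent noise with finite variances, at most one Gaussian term, and invertible principal submatrices of $I-B$. Their search is exponential in the SCC size. GroupLiNGAM (Kawahara et al., 2010), from which we take the notion of an exogenous set, allows dependence within groups. It assumes correlation faithfulness and searches exponentially many subsets. Entner and Hoyer (2012) take the groups as known.

**Gaussian noise and latent variables** have been studied mostly at the variable level. Hoyer et al. (2008) treat mixed Gaussian and non-Gaussian noise in acyclic graphs, and Ghassami et al. (2020) treat Gaussian noise with cycles. Dai et al. (2026) characterize when two cyclic non-Gaussian graphs with latent variables generate the same *set* of distributions. We instead compare all models of *one* distribution. Boushehrian et al. (2026) study which coefficients are identifiable when the cyclic graph is known. Our proof of Theorem 3(b) exchanges columns of the mixing matrix, as Salehkaleybar et al. (2020) and Yang et al. (2022) do for acyclic graphs.

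**Independent subspace analysis** decomposes a random vector into irreducible independent blocks. Its uniqueness under finite covariance is due to Theis (2006) and Gutch and Theis (2012), and Dai et al. (2024) use it for local causal discovery. Lemma 3 is the form of this theorem that we need. We include a proof because we assume no moments.

Our other tools are also borrowed. They are the compactness of symmetry groups (Billingsley, 1966), Hessians of cumulant generating functions (Yeredor, 2000), Gaussian damping (Anderson et al., 2015) and the comparison of two scatter matrices (Oja et al., 2006). Ancestor regression (Schultheiss and Bühlmann, 2023) also reads ancestors from a zero pattern, in acyclic models. For independent noise, the linear algebra of our floor parallels the canonical form of layered mixed matrices (Murota et al., 1987).

## 3 Background

### 3.1 Coarsenings and preorders

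Let $V=\{1,\dots,d\}$. The *quotient* of a directed graph $G$ by a partition of $V$ has an edge $\pi\to\pi'$ between distinct parts whenever $G$ has an edge from $\pi$ to $\pi'$. The partition is a *DAG-coarsening* if the quotient is acyclic. The finest DAG-coarsening is the SCC partition, whose quotient is the *condensation* $G^{\mathrm{sc}}$.

A *preorder* $\le$ is a reflexive and transitive relation. A set $S$ is a *down-set* if $j\le i$ and $i\in S$ imply $j\in S$. The down-sets determine the preorder. Its *classes* are the maximal sets of mutually related nodes. A *linear extension* is an ordering $\pi_1,\dots,\pi_k$ of the classes in which every $\pi_1\cup\dots\cup\pi_r$ is a down-set. If $j\not\le i$, some linear extension places the class of $i$ before that of $j$.

### 3.2 Cyclic models with arbitrary noise

Throughout, $X$ has a law $P$ on $\mathbb R^d$ that is *full*, meaning not carried by an affine hyperplane. A *model* of $P$ is a pair $\mathcal M=(B,\mathcal K)$ with

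$$X=BX+\varepsilon .$$

Here $B$ has zero diagonal, $W=I-B$ is invertible, and $\mathcal K$ is a partition of $V$ into *blocks* such that the subvectors $\varepsilon_K$, $K\in\mathcal K$, are mutually independent. The law within a block is arbitrary. We write $A=W^{-1}$.

The graph $G$ has an edge $j\to i$ when $B_{ij}\ne0$. The graph $\bar G$ adds edges in both directions between any two nodes of a common block. We put $\mathcal M^{\mathrm{sc}}=\bar G^{\mathrm{sc}}$, and write $j\le_{\mathcal M}i$ if $j=i$ or $\bar G$ has a directed path from $j$ to $i$. The down-sets of $\le_{\mathcal M}$ are called *ancestral*. Thus $S$ is ancestral exactly when it is a union of blocks and $W_{S,V\setminus S}=0$. For independent noise the blocks are singletons and $\bar G=G$.

A block is *irreducible* if no invertible linear map turns $\varepsilon_K$ into two independent subvectors of positive dimension. A model is *reduced* if all its blocks are irreducible. Models with independent noise are reduced, and so are the confounded models of §4.3.

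In a reduced model, every Gaussian block is a singleton. We call these the *Gaussian nodes* and denote their set by $\Gamma$. All other nodes and blocks are called *non-Gaussian*. The graph $G^+$ adds to $\bar G$ edges in both directions between any two Gaussian nodes.

## 4 Coarsening with Arbitrary Noise

**Definition 1 (exogenous set).** A set $S\subseteq V$ is *exogenous* if $X_{V\setminus S}-MX_S$ is independent of $X_S$ for some matrix $M$. The sets $\emptyset$ and $V$ are exogenous.

This property refers only to $P$.

### 4.1 The floor and the ceiling

**Theorem 1 (Floor and ceiling).** *Every full law $P$ has a reduced model, and $P$ determines two preorders $\le^-$ and $\le^+$ with the following properties.*

*(a) The exogenous sets are exactly the down-sets of $\le^-$.*

*(b) We have $j\le^-i$ if and only if $j\le_{\mathcal M}i$ in every model of $P$, equivalently in every reduced model. In particular, the partition $\Pi^-$ into classes of $\le^-$ refines the SCC partition of every model.*

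*(c) Every linear extension of $\le^-$ is a topological order of exactly one DAG on $\Pi^-$ that is the condensation of a model of $P$. This model can be chosen reduced.*

*(d) We have $j\le^+i$ if and only if $j\le_{\mathcal M}i$ in some reduced model of $P$. In every reduced model, $\le^+$ is reachability in $G^+$. The DAG $(G^+)^{\mathrm{sc}}$ is the same for all reduced models, and is the condensation of one of them.*

*Moreover, if one reduced model of $P$ has independent noise, then all do.*

We call $\le^-$ the *floor*, $\le^+$ the *ceiling*, and the DAGs in (c) the *floor condensations*. The classes of the floor form the finest partition that is a DAG-coarsening for *some* model. The classes of the ceiling form the finest partition that is a DAG-coarsening for *every* reduced model. If $P$ is generated by independent noise, the last sentence of the theorem lets us read "reduced model" as "model with independent noise" throughout.

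*Proof sketch.* There is an inner product in which all decompositions of $X$ into two independent linear parts are orthogonal. A Gaussian weight built from it preserves these decompositions and makes all moments finite. A set is then exogenous exactly when a certain family of matrices is block triangular, which gives (a). Regression along a chain of exogenous sets gives (b) and (c). For (d), all reduced models share the same non-Gaussian noise subspaces and the same Gaussian subspace. See Appendices A.1 and A.2. ∎

**Remark 1 (fullness is needed).** Let $s_1,s_2$ be independent and non-Gaussian, and let $X=(s_1+s_2,\;s_1-s_2,\;s_1+2s_2)$. The sets $\{1,2\}$ and $\{2,3\}$ are exogenous, with zero residual. Their intersection is not, by the Darmois–Skitovich theorem (Appendix A.4). So (a) fails for this law.

### 4.2 Condensation identifiability

Call a model *tight* if $\le_{\mathcal M}$ equals $\le^-$. Part (a) below makes this an explicit condition on the zero patterns of $W$ and $A$.

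**Theorem 2 (Condensation identifiability).** *Let $\mathcal M$ be a reduced model of a full law $P$.*

*(a) The floor is the smallest preorder in which $j\le^-i$ whenever*
$$W_{K,j}\neq0\quad\text{and}\quad A_{i,K}\ne0\qquad\text{for some non-Gaussian block }K.\tag{1}$$

*(b) $\mathcal M^{\mathrm{sc}}$ is the unique floor condensation if and only if $\mathcal M$ is tight. All reduced models of $P$ have the same condensation if and only if $\mathcal M$ is tight and $\Gamma$ is contained in one SCC of $\bar G$.*

*(c) If no edge of $G$ joins two Gaussian nodes, then $\mathcal M$ is tight. Hence two reduced models that have no adjacent Gaussian nodes and induce the same distribution have the same condensation.*

*(d) Fix $G$, the blocks and the noise law. Suppose that for every edge $j\to i$ between Gaussian nodes, $j$ has a non-Gaussian child $k$ with $k\le_{\mathcal M}i$. Then $\mathcal M$ is tight for Lebesgue-almost all edge weights. If this condition fails, $\mathcal M$ is tight for no choice of nonzero edge weights.*

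When $|\Gamma|\le1$, parts (b) and (c) show that all reduced models have the same condensation. The case of singleton blocks is Theorem 1 of Madaleno et al. (2026). Part (c) holds for all edge weights, and allows as many as $d-1$ Gaussian nodes.

*Proof sketch.* A set $S$ is exogenous exactly when each non-Gaussian noise block is either a linear function of $X_S$ or absent from $X_S$. This gives (a), and (d) follows by tracing paths. Part (b) compares $\le_{\mathcal M}$ with the floor and the ceiling. For (c), the identity $W_{\Gamma,\Gamma}=I$ and a dimension count show that exogenous sets are ancestral. See Appendix A.3. ∎

**Example 1.** Take the graph of Lacerda et al. (2008), with edges $1\to2$ and $2\to5$ and the cycle $2\to3\to4\to2$, and let the noise be independent. Its condensation is $\{1\}\to\{2,3,4\}\to\{5\}$.

- If $\Gamma=\{1,3,5\}$, no Gaussian nodes are adjacent, so this chain is the unique floor condensation. The ceiling has a single class.
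- If $\Gamma=\{3,4\}$, the ceiling gives the chain. By (1), $\Pi^-$ is $\{1\}\mid\{2,4\}\mid\{3\}\mid\{5\}$. Thus nodes 2 and 4 share an SCC in every equivalent model, while node 3 lies on no cycle in some of them.

For a directed cycle of even length with every second node Gaussian, the floor and ceiling coincide. Its condensation is therefore identifiable among *all* models with independent noise, although half the noise terms are Gaussian.

### 4.3 Latent confounders

A *confounded model* has the form

$$X=BX+\zeta+\Lambda H,$$

with $B$ as in §3.2. The finitely many components of $(\zeta,H)$ are independent and non-constant, and every $\zeta_i$ is non-Gaussian. The confounders $H_l$ may be Gaussian, and their number may differ between models. We take as blocks the finest partition of $\varepsilon=\zeta+\Lambda H$ into independent subvectors.

**Theorem 3 (Invariance under confounding).**

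*(a) Confounded models with the same distribution have the same $\bar G^{\mathrm{sc}}$. If, in both models, the children of each confounder lie in one SCC of $G$, they have the same $G^{\mathrm{sc}}$.*

*(b) For every $G$ and $\Lambda$, there is a finite union of affine hyperplanes in the space of edge weights such that the following holds for all weights outside it, which we call generic. If any confounded model with graph $G'$ induces the same distribution, then the SCC partition of $G$ refines that of $G'$, and the quotient of $G$ by the latter partition is a subgraph of $G'^{\,\mathrm{sc}}$. If both models are generic, then $G^{\mathrm{sc}}=G'^{\,\mathrm{sc}}$.*

*Proof sketch.* Confounded models are reduced and have no Gaussian nodes, so Theorem 2 gives (a). For (b), any competing matrix $W'$ is, up to row scaling, $JW$ for one of finitely many matrices $J$ that do not depend on $B$. Generically, no cancellation occurs in these products. See Appendix A.4. ∎

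**Example 2 (genericity is needed).** Let $s_1,\dots,s_4$ be independent and non-Gaussian, and let
$$X=(s_1+s_2,\;\;s_1-s_2+s_3-s_4,\;\;s_3+s_4).$$
Then
$$X_1=-X_2+X_3+2s_1-2s_4,\qquad X_2=X_1+X_3-2s_2-2s_4,\qquad X_3=s_3+s_4 .$$
This is a confounded model with the single confounder $s_4$, and its $G^{\mathrm{sc}}$ is $\{3\}\to\{1,2\}$. Exchanging $X_1$ with $X_3$ and $(s_1,s_2)$ with $(s_3,s_4)$ gives a model of the same vector whose $G^{\mathrm{sc}}$ is $\{1\}\to\{2,3\}$.

### 4.4 Observational coarsening without ICA

Identify $u\in\mathbb R^d$ with the variable $u^\top X$. A *splitting* is a decomposition $\mathbb R^d=U\oplus U'$ in which the variables of $U$ are jointly independent of those of $U'$. We then say that $U$ *splits*.

A *scatter matrix* of $P$ is a positive definite $\Sigma$ such that $u^\top\Sigma v=0$ for every splitting and all $u\in U$, $v\in U'$. The covariance is a scatter matrix when it is finite, and every full law has a scatter matrix (Lemma 1).

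For a point $y\in\mathbb R^d$, let $C_y$ be the covariance of $P$ after reweighting by $w_y$, and define $T_y$ as follows:

$$w_y(x)=\exp\Big(-\frac{(x-y)^\top\Sigma^{-1}(x-y)}{2d}\Big),\qquad T_y=C_y\Sigma^{-1}.$$

**Proposition 1.** *Let $P$ be full.*

*(a) For Lebesgue-almost every $y$, the floor is reachability in the graph with edges $j\to i$ for $(T_y)_{ij}\ne0$.*

*(b) For almost every $(y_1,\dots,y_d)$, let $N=\bigcap_{r=1}^d\ker(C_{y_r}-C_0)$. The ceiling is the smallest preorder containing the floor in which $j\le^+i$ whenever $u_j\ne0$ and $(\Sigma v)_i\ne0$ for some $u,v\in N$.*

The proof is in Appendix A.5. The edges of a floor condensation come from regression. For an ordered partition $\pi_1,\dots,\pi_k$, put

$$S_r=\pi_1\cup\dots\cup\pi_r,\qquad M_r=\Sigma_{\pi_r,S_{r-1}}\big(\Sigma_{S_{r-1},S_{r-1}}\big)^{-1},\tag{2}$$

where $S_0=\emptyset$ and $M_1$ is empty.

**Algorithm 1 (Floor recovery).** The inputs are observations $x_1,\dots,x_n$, a scatter estimate $\hat\Sigma$, a point $y$ and a threshold $\tau$.

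1. Compute the weights $\hat w_y(x_1),\dots,\hat w_y(x_n)$, using $\hat\Sigma$ in place of $\Sigma$.
2. Compute the covariance $\hat C$ of the sample with these weights, normalized to sum to one. Put $\hat T=\hat C\hat\Sigma^{-1}$.
3. Form the graph with edges $j\to i$ for $i\neq j$ and $|\hat T_{ij}|>\tau$.
4. List its SCCs $\pi_1,\dots,\pi_k$ in topological order (Tarjan, 1972).
5. Compute $\hat M_r$ from $\hat\Sigma$ as in (2). Return the DAG with $\pi_s\to\pi_r$ whenever an entry of $\hat M_r$ in the columns $\pi_s$ exceeds $\tau$ in absolute value.

Fix $y$ as in Proposition 1(a). Let $m=\mathbb E\,w_y(X)$, and let $\kappa$ be the condition number of $\Sigma$. Let $\gamma\in(0,1]$ be a lower bound on the nonzero absolute values among the off-diagonal entries of $T_y$ and the entries of the $M_r$, over all linear extensions of the floor. Write $\|\cdot\|$ for the operator norm.

**Theorem 4 (Time and sample complexity).** *Given $\hat\Sigma$, Algorithm 1 takes $O(nd^2+d^3)$ operations. Let the observations be i.i.d. from a full law $P$, let $0<\tau\le\gamma/2$, and put $\alpha=\tau m^3/(250\,d\sqrt\kappa)$. Then Step 3 gives a graph whose reachability relation is the floor, and the output is a floor condensation, except with probability at most*

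$$\Pr\big[\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|>\alpha\big]+6e^{-n\alpha^2/8}.$$

*For a tight model, this output is $\mathcal M^{\mathrm{sc}}$.*

The proof is in Appendix A.6. The algorithm is thus consistent whenever $\hat\Sigma$ is $\sqrt n$-consistent, $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Under finite fourth moments the sample covariance qualifies, and it costs $O(nd^2)$. For that choice, Jensen's inequality gives $m\ge1/e$ when $(y-\mathbb EX)^\top\Sigma^{-1}(y-\mathbb EX)\le d$. Unlike the bound of Madaleno et al., this one needs no assumption on the behavior of an ICA routine.

**Remark 2 (heavy tails).** For $\nu>1$, the $t_\nu$ scatter functional is affine equivariant, is defined at every law with a density, and has a $\sqrt n$-consistent plug-in estimator there (Dudley et al., 2009). Apply it to $X-X'$, where $X'$ is an independent copy of $X$. Changing the sign of one part of a splitting preserves the law of $X-X'$, so equivariance makes the functional a scatter matrix of $P$. With this iteratively computed estimator, Algorithm 1 is consistent for every law with a density.

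## 5 Discussion

Every full distribution has a finest acyclic clustering, whatever its noise. Among reduced models, the condensation is ambiguous only through the Gaussian nodes. Adjacent Gaussian nodes may allow clusters to be split or reordered, and Gaussian nodes in different SCCs allow clusters to be merged.

**Limitations.** Effects between clusters must be linear. Taking a floor condensation as the true one assumes tightness, whereas the ceiling is valid for every reduced model. The margin $\gamma$ depends on $P$ and $y$, and we give no uniform lower bound for it. For sparse graphs with independent noise, the sample bound of Oh et al. (2026) has better dependence on $d$. We report no experiments.

**Open directions.** (i) Which preorders strictly between the floor and the ceiling are attained by reduced models? (ii) What replaces Theorem 3(b) when some $\zeta_i$ are Gaussian, or when latent variables have observed parents?

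## A Additional Proofs

Write $\mathbb R^S$ for the span of the coordinate vectors $e_i$, $i\in S$. Its complements are exactly the row spaces of the matrices $[-M,\ I]$, with columns ordered as $S$, $V\setminus S$. Hence $S$ is exogenous if and only if $\mathbb R^S$ splits.

### A.1 Splitting subspaces

**Lemma 1.** *Every full law has a scatter matrix.*

*Proof.* Let $\varphi$ be the characteristic function of $X$. Let $\mathcal G$ be the group of invertible matrices $R$ with $|\varphi(Rt)|=|\varphi(t)|$ for all $t$. We show that $\mathcal G$ is compact.

The difference $X-X'$ of two independent copies has characteristic function $|\varphi|^2$. By fullness, its support contains a basis $z_1,\dots,z_d$. If $|\varphi(t)|=1$, then $t^\top z_l\in2\pi\mathbb Z$ for all $l$, which for small $t$ forces $t=0$. So there is $r>0$ with $c=\max_{|t|=r}|\varphi(t)|<1$.

Choose $r_0>0$ such that $|\varphi|>c$ on the ball $|t|\le r_0$. For $R\in\mathcal G$, the image of this ball is connected, contains $0$ and avoids the sphere $|t|=r$. Thus $\|R\|\le r/r_0$, and the same bound holds for $R^{-1}$. Limits of elements of $\mathcal G$ are therefore invertible and belong to $\mathcal G$. So $\mathcal G$ is compact.

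The Haar average $\Sigma=\int_{\mathcal G}R^\top R\,dR$ is positive definite and satisfies $R^\top\Sigma R=\Sigma$ for all $R\in\mathcal G$. For a splitting $U\oplus U'$, the reflection $u+v\mapsto u-v$ lies in $\mathcal G$, because $\varphi(u-v)=\varphi(u)\overline{\varphi(v)}$. Hence $u^\top\Sigma v=-u^\top\Sigma v$, and this number is zero. ∎

Fix a scatter matrix $\Sigma$. From now on, orthogonality refers to the inner product $u^\top\Sigma v$. If $U$ splits, the other part of the splitting must be $U^\perp$.

Let $\tilde P$ be $P$ reweighted by $w_0$, and let $f(\theta)=\log\mathbb E_{\tilde P}\,e^{\theta^\top X}$. Because of the Gaussian weight, $f$ is finite and real analytic on $\mathbb R^d$. Expanding the square in $w_y$ gives

$$C_y=\nabla^2f(\Sigma^{-1}y/d).\tag{3}$$

**Lemma 2.** *For a subspace $U$, the following are equivalent:*

*(i) $U$ splits;*

*(ii) $\partial_u\partial_vf\equiv0$ for all $u\in U$ and $v\in U^\perp$;*

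*(iii) $T_y^\top U\subseteq U$ for all $y$.*

*In particular, intersections of splitting subspaces split.*

*Proof.* Let $Y_1$ and $Y_2$ collect the variables given by orthonormal bases of $U$ and $U^\perp$. Then $X^\top\Sigma^{-1}X=|Y_1|^2+|Y_2|^2$, so

$$w_0(X)=e^{-|Y_1|^2/(2d)}\,e^{-|Y_2|^2/(2d)}.\tag{4}$$

Both factors are positive. Hence $Y_1$ and $Y_2$ are independent under $P$ if and only if they are independent under $\tilde P$. An everywhere finite moment generating function determines the law, so this holds if and only if $f(u+v)=f(u)+f(v)$ on $U\times U^\perp$. Since $f(0)=0$, that is equivalent to (ii).

By (3), (ii) says that $v^\top\Sigma(\Sigma^{-1}C_yu)=0$ for all $u\in U$, $v\in U^\perp$ and all $y$. As $\Sigma^{-1}C_y=T_y^\top$, this is (iii). ∎

We will use one more consequence of (4). If $U$ splits, the law of $Y_1$ under $P$ is its law under $\tilde P$ reweighted by $e^{|Y_1|^2/(2d)}$.

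Given a model, let $U_S$ be the span of the rows of $W$ indexed by $S$. Each $U_K$, $K\in\mathcal K$, forms a splitting with the sum of the others. So $\mathbb R^d=\bigoplus_KU_K$ is an orthogonal decomposition.

**Lemma 3.** *In a reduced model, a subspace $F$ splits if and only if every non-Gaussian block $K$ satisfies $U_K\subseteq F$ or $U_K\perp F$. In that case*

$$F=F_0\oplus\bigoplus_{K\in\mathcal I}U_K\tag{5}$$

*for a set $\mathcal I$ of non-Gaussian blocks and a subspace $F_0\subseteq U_\Gamma$. The subspace $U_\Gamma$ and the collection of non-Gaussian subspaces $U_K$ are the same in all reduced models of $P$.*

*Proof.* Suppose the stated alternative holds, and let $\mathcal I$ consist of the non-Gaussian blocks with $U_K\subseteq F$. The orthogonal complement of their sum within $F$ is orthogonal to every non-Gaussian $U_K$, so it lies in $U_\Gamma$. This gives (5). Since $\varepsilon_\Gamma$ is a non-degenerate Gaussian vector, $F_0$ has an uncorrelated, hence independent, complement in $U_\Gamma$. Thus $F$ splits.

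Conversely, let $F$ split and let $U=U_K$ be non-Gaussian. If a subspace $U'\subseteq U$ splits, then $U'$ and $U\cap U'^\perp$ decompose $\varepsilon_K$ into independent parts. By irreducibility, $U'$ is $0$ or $U$. By Lemma 2 this applies to $U\cap F$ and to $U\cap F^\perp$. It remains to exclude that both are zero.

Assume they are, and let $Q$ be the orthogonal projection onto $U$. A vector of $U$ orthogonal to $QF$ lies in $F^\perp$, so $QF=U$. Likewise $QF^\perp=U$. Take $a\in F$, $b\in F^\perp$ and $c\in U$. Lemma 2 gives $\partial_a\partial_bf\equiv0$, and also $\partial_v\partial_cf\equiv0$ for all $v\in U^\perp$. Since $a-Qa$ and $b-Qb$ lie in $U^\perp$,

$$\partial_{Qa}\partial_{Qb}\partial_cf=\partial_a\partial_b\partial_cf\equiv0 .$$

All third derivatives of $f|_U$ therefore vanish. So $\varepsilon_K$ is Gaussian under $\tilde P$, and it is non-degenerate by fullness. By the consequence of (4) noted above, its density under $P$ is the exponential of a quadratic polynomial. Hence it is Gaussian under $P$, a contradiction.

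Finally, take a second reduced model, with subspaces $U'_{K'}$. These split and span $\mathbb R^d$. So each non-Gaussian $U_K$ is contained in some $U'_{K'}$, and $K'$ must be non-Gaussian. By symmetry, $U'_{K'}$ is contained in a block subspace of the first model, which can only be $U_K$. The non-Gaussian subspaces thus agree. So does $U_\Gamma$, the orthogonal complement of their sum. ∎

### A.2 Proof of Theorem 1

**Lemma 4.** *Let $\pi_1,\dots,\pi_k$ be an ordered partition, with $S_r$ and $M_r$ as in (2).*

*(i) If every $S_r$ is exogenous, the vectors $\eta_r=X_{\pi_r}-M_rX_{S_{r-1}}$ are mutually independent.*

*(ii) Suppose that $\pi_1,\dots,\pi_k$ are the SCCs of a model, in topological order. Its condensation has the edge $\pi_s\to\pi_r$, for $s<r$, exactly when $M_r$ has a nonzero column in $\pi_s$.*

*In particular, two models of $P$ with the same preorder have the same condensation.*

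*Proof.* (i) The coefficient vectors of $\eta_r$ are orthogonal to $\mathbb R^{S_{r-1}}$, which splits. So $\eta_r$ is independent of $X_{S_{r-1}}$, and hence of $(\eta_1,\dots,\eta_{r-1})$.

(ii) The matrix $W$ is block triangular, so $W_{\pi_r,\pi_r}$ is invertible and $U_{S_{r-1}}=\mathbb R^{S_{r-1}}$. The sets $\pi_r$ and $S_{r-1}$ are disjoint unions of blocks, so $U_{\pi_r}\perp\mathbb R^{S_{r-1}}$. Written out, this says $B_{\pi_r,S_{r-1}}=W_{\pi_r,\pi_r}M_r$. An invertible left factor does not change which columns vanish. ∎

*Existence of a reduced model.* Split $X$ into independent linear parts repeatedly, until every part is irreducible. This yields an invertible $R$ such that $RX$ consists of independent irreducible blocks. Some term in the expansion of $\det R$ is nonzero, so a row permutation makes the diagonal nonzero. Rescaling the rows gives a matrix $W$ with unit diagonal, and we take $B=I-W$.

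*Part (a).* Define $\le^-$ as the smallest preorder with $j\le^-i$ whenever $y\mapsto(T_y)_{ij}$ is not identically zero. By Lemma 2, $\mathbb R^S$ splits exactly when $(T_y)_{ij}=0$ for all $y$, all $i\in S$ and all $j\notin S$. This says that $S$ is a down-set. In particular, $\le^-$ does not depend on the choice of $\Sigma$.

*Parts (b) and (c).* If $S$ is ancestral in a model, then $\mathbb R^S=U_S$ splits. Applying (a) to the set of ancestors of $i$ gives

$$j\le^-i\ \Longrightarrow\ j\le_{\mathcal M}i.\tag{6}$$

Now take a linear extension $\pi_1,\dots,\pi_k$ of $\le^-$. The vectors $\eta_r$ of Lemma 4(i) are independent and full. Choose a reduced model of each $\eta_r$, with unit-diagonal matrix $W^{(r)}$, and define $W$ by

$$(Wx)_{\pi_r}=W^{(r)}\big(x_{\pi_r}-M_rx_{S_{r-1}}\big).$$

This matrix has unit diagonal and is block triangular with invertible diagonal blocks. With the noise blocks of the chosen models, it defines a reduced model of $P$ in which every $S_r$ is ancestral. Its SCC partition therefore refines $\Pi^-$, and by (6) equals $\Pi^-$. This proves existence in (c), and Lemma 4(ii) proves uniqueness.

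If $j\not\le^-i$, choose a linear extension that places $i$ before $j$. The reduced model just constructed has $j\not\le_{\mathcal M}i$. With (6), this proves (b).

*Part (d).* Fix a reduced model, and merge its Gaussian nodes into one block. The result is a model of $P$ whose graph $\bar G$ is the graph $G^+$ of the original model.

We claim that $S$ is ancestral in the merged model exactly when $\mathbb R^S$ is a sum of some of the subspaces $U_\Gamma$ and $U_K$, with $K$ non-Gaussian. If $S$ is ancestral, then $\mathbb R^S=U_S$ is such a sum. Conversely, let $\mathbb R^S=U_{S'}$, where $S'$ is a union of blocks of the merged model. The unit diagonal of $W$ gives $S'\subseteq S$, and comparing dimensions gives $S'=S$. So $S$ is ancestral.

By Lemma 3, reachability in $G^+$ therefore depends only on $P$. Call it $\le^+$. It contains $\le_{\mathcal M}$ for every reduced model. By Lemma 4, $(G^+)^{\mathrm{sc}}$ also depends only on $P$.

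It remains to attain $\le^+$, and we may assume $\Gamma\neq\emptyset$. Let $D$ be the diagonal matrix that scales $\varepsilon_\Gamma$ to unit variances. The columns of $DW_{\Gamma,\Gamma}$ are nonzero, so $ODW_{\Gamma,\Gamma}$ has no zero entry for Haar-almost every orthogonal matrix $O$. Replace the rows $W_{\Gamma,V}$ by $ODW_{\Gamma,V}$, and rescale them to restore the unit diagonal. The new Gaussian noise terms are independent of one another and of the other blocks. We obtain a reduced model in which any two Gaussian nodes are joined in both directions, so that $\bar G=G^+$.

Finally, Lemma 3 shows that the block sizes are the same in all reduced models. This proves the last assertion. ∎

### A.3 Proof of Theorem 2

*Part (a).* We have $U_K\subseteq\mathbb R^S$ exactly when $W_{K,j}=0$ for all $j\notin S$. Next, $AW=I$ gives $e_i^\top=\sum_kA_{ik}W_{k,V}$. Since the block subspaces are orthogonal, $U_K\perp\mathbb R^S$ exactly when $A_{i,K}=0$ for all $i\in S$. By Lemma 3, $S$ is exogenous if and only if no pair $i\in S$, $j\notin S$ satisfies (1). The preorder generated by (1) thus has the same down-sets as $\le^-$.

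*Part (b).* If $\mathcal M$ is tight, its SCC partition is $\Pi^-$, and every linear extension of the floor is a topological order of $\mathcal M^{\mathrm{sc}}$. By Theorem 1(c), there is no other floor condensation.

Conversely, let $\mathcal M^{\mathrm{sc}}$ be the unique floor condensation. Then every linear extension of the floor is a topological order of it. So $j\not\le^-i$ implies $j\not\le_{\mathcal M}i$, and (6) gives tightness.

By Theorem 1(b), Theorem 1(d) and Lemma 4, all reduced models share their condensation exactly when $\le^-$ equals $\le^+$. As $\le_{\mathcal M}$ lies between the two, this means that $\mathcal M$ is tight and that $\bar G$ and $G^+$ have the same reachability relation. The latter holds exactly when $\Gamma$ lies in one SCC of $\bar G$.

*Part (c).* Let $S$ be exogenous, and write $F=\mathbb R^S$ as in (5). Every $K\in\mathcal I$ is contained in $S$, because $W$ has unit diagonal.

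By hypothesis $W_{\Gamma,\Gamma}=I$, so the vector $\sum_{g\in\Gamma}c_gW_{g,V}$ has coordinate $c_g$ at each $g\in\Gamma$. If this vector lies in $\mathbb R^S$, then $c_g=0$ for $g\notin S$. Hence $F_0\subseteq U_{\Gamma\cap S}$, and

$$\mathbb R^S\subseteq U_{S'},\qquad\text{where}\quad S'=(\Gamma\cap S)\cup\bigcup_{K\in\mathcal I}K\ \subseteq\ S .$$

Comparing dimensions gives $S'=S$ and $U_S=\mathbb R^S$. So $S$ is a union of blocks with $W_{S,V\setminus S}=0$. Every exogenous set is thus ancestral, and $\mathcal M$ is tight. The second assertion follows from (b).

*Part (d).* The entry $A_{ik}$ is a rational function of the edge weights. It vanishes unless $k=i$ or $G$ has a directed path from $k$ to $i$. In those cases it is positive for small positive weights, by the series $A=\sum_{l\ge0}B^l$. So, for almost all weights, it is nonzero for all such pairs. For these weights, (1) gives two facts:

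- If $u\to v$ is an edge of $\bar G$ and $v$ is non-Gaussian, then $u\le^-v$. To see this, take the block of $v$ in (1).
- If $u$ is non-Gaussian and $G$ has a directed path from $u$ to $v$, then $u\le^-v$. To see this, take the block of $u$.

A path in $\bar G$ that starts at a non-Gaussian node can be cut into edges within blocks and paths of $G$ that start at non-Gaussian nodes. Hence $k\le_{\mathcal M}i$ implies $k\le^-i$ for every non-Gaussian $k$.

Every edge $j\to i$ of $\bar G$ with a non-Gaussian endpoint therefore satisfies $j\le^-i$. For an edge between Gaussian nodes, the hypothesis gives $j\le^-k\le^-i$. So $\mathcal M$ is tight.

Conversely, suppose $\mathcal M$ is tight, and let $j\to i$ join two Gaussian nodes. Then $j\le^-i$, so some pair $(j,i')$ satisfies (1) for a block $K$, with $i'\le^-i$. Since $j\notin K$ and $W_{K,j}\ne0$, the node $j$ has a child $k\in K$. Since $A_{i',K}\ne0$, we have $k\le_{\mathcal M}i'\le_{\mathcal M}i$. ∎

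### A.4 Proof of Theorem 3

We use three classical results (Kagan et al., 1973; see also Eriksson and Koivunen, 2004). In each, $s$ and $s'$ have finitely many independent non-constant components.

- **Cramér.** If $a^\top s$ is Gaussian, so is every $s_l$ with $a_l\ne0$.
- **Darmois–Skitovich.** If $a^\top s$ and $b^\top s$ are independent, every $s_l$ with $a_lb_l\neq0$ is Gaussian.
- **Kagan–Linnik–Rao (Theorem 10.3.1).** Suppose $Ls$ and $L's'$ have the same law, and neither matrix has a zero column or two proportional columns. If $s'_l$ is non-Gaussian, column $l$ of $L'$ is proportional to a column of $L$.

The last conclusion also holds for nonzero columns of arbitrary $L'$, with arbitrary $L$. Indeed, we can discard zero columns and combine the sources of proportional ones. By Cramér's theorem, a combination containing a non-Gaussian source is non-Gaussian.

*Part (a).* The law of $X$ is full, because $\zeta$ is full and independent of $H$. By Cramér's theorem, no $\varepsilon_i$ is Gaussian.

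Suppose $\mathbb R^K=U\oplus U'$ decomposes a block $\varepsilon_K$ into independent parts. For $u\in U$ and $v\in U'$, the source $\zeta_i$ has coefficients $u_i$ and $v_i$ in the independent variables $u^\top\varepsilon_K$ and $v^\top\varepsilon_K$. So $u_iv_i=0$ by Darmois–Skitovich. Thus $U$ and $U'$ have disjoint supports and, being complementary, are coordinate subspaces. Since $\mathcal K$ is the finest partition into independent subvectors, one of them is zero.

The model is therefore reduced with $\Gamma=\emptyset$, and Theorem 2(b) and (c) apply. If each confounder acts within one SCC of $G$, the noise vectors of different SCCs are independent. Every block then lies in one SCC, so $\bar G^{\mathrm{sc}}=G^{\mathrm{sc}}$.

*Part (b).* Consider the invertible $d\times d$ matrices whose columns are taken, in any order, from $[I,\ \Lambda]$. Let $\mathcal J$ be the finite set of their inverses. For $J\in\mathcal J$, the entry

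$$(JW)_{ij}=J_{ij}-\sum_{k:\ j\to k}J_{ik}B_{kj}$$

is an affine function of the edge weights. Call $B$ generic if every such function that is not identically zero is nonzero at $B$. This excludes finitely many hyperplanes. For generic $B$,

$$J_{ik}\ne0\ \text{ and }\ W_{kj}\ne0\quad\Longrightarrow\quad(JW)_{ij}\ne0.\tag{7}$$

Let $W'$ belong to any confounded model with the same law. The columns of $W'^{-1}$ multiply the non-Gaussian sources $\zeta'_i$, so each is proportional to a column of $W^{-1}[I,\ \Lambda]$. Hence $W'=DJW$ for some $J\in\mathcal J$ and an invertible diagonal matrix $D$.

Choose a permutation $\sigma$ with $J_{i,\sigma(i)}\ne0$ for all $i$. By (7), the support of row $i$ of $W'$ contains that of row $\sigma(i)$ of $W$. In particular $W'_{i,\sigma(i)}\ne0$, so either $\sigma(i)=i$ or $\sigma(i)\to i$ is an edge of $G'$. Each cycle of $\sigma$ therefore lies in one SCC of $G'$.

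Now let $j\to k$ be an edge of $G$, and put $i=\sigma^{-1}(k)$. Then $W'_{ij}\ne0$, and $i$ and $k$ share an SCC of $G'$. So the edge $j\to k$ either stays inside an SCC of $G'$ or projects to an edge of $G'^{\,\mathrm{sc}}$. This proves the subgraph claim. As $G'^{\,\mathrm{sc}}$ is acyclic, every SCC of $G$ lies in an SCC of $G'$. If both models are generic, exchanging their roles gives equality. ∎

### A.5 Proof of Proposition 1

*Part (a).* By (3), each entry of $T_y$ is real analytic in $y$. It is either identically zero or nonzero almost everywhere. The claim follows from the definition of $\le^-$ in Appendix A.2.

*Part (b).* Fix a reduced model and let $N^*=\bigcap_{y\in\mathbb R^d}\ker(C_y-C_0)$. We first show that $N^*=U_\Gamma$.

By Lemma 2, the bilinear forms $C_y$ are block diagonal for the decomposition $\bigoplus_KU_K$. So $N^*=\bigoplus_K(N^*\cap U_K)$. A Gaussian block remains Gaussian under $\tilde P$, so $f$ is quadratic on its subspace. Thus $U_\Gamma\subseteq N^*$.

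Suppose that $0\ne u\in N^*\cap U_K$ for a non-Gaussian block $K$. Since $C_0$ is positive definite, $U'=\{v\in U_K:v^\top C_0u=0\}$ is a complement of $u$ in $U_K$. Let $Y$ collect the variables given by a basis of $U'$. The derivative $\partial_u^2f$ is constant, and $\partial_u\partial_vf\equiv0$ for $v\in U'$. So, under $\tilde P$, the variable $u^\top X$ is Gaussian and independent of $Y$.

Returning to $P$ reweights the law of $(u^\top X,Y)$ by the exponential of a quadratic form. Given $Y$, the variable $u^\top X$ is then Gaussian with constant variance and a mean that is affine in $Y$. Subtracting this mean leaves a Gaussian variable independent of $Y$. Hence $\varepsilon_K$ is Gaussian if $|K|=1$ and reducible otherwise, a contradiction.

Next, let $N_r=\bigcap_{s\le r}\ker(C_{y_s}-C_0)$, with $N_0=\mathbb R^d$. If $u\in N_r\setminus N^*$, the analytic map $y\mapsto(C_y-C_0)u$ is nonzero almost everywhere. So $\dim N_{r+1}<\dim N_r$ for almost every $y_{r+1}$. By Fubini's theorem, $N=N_d=U_\Gamma$ for almost every $(y_1,\dots,y_d)$.

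By Lemma 3 and the proof of Theorem 1(d), $S$ is a down-set of the ceiling exactly when it is exogenous and either $U_\Gamma\subseteq\mathbb R^S$ or $U_\Gamma\perp\mathbb R^S$. These are the down-sets of the stated preorder. ∎

### A.6 Proof of Theorem 4

*Running time.* Steps 1 and 2 cost $O(nd^2+d^3)$, and Steps 3 and 4 cost $O(d^2)$. For Step 5, order the variables as $\pi_1,\dots,\pi_k$ and compute one Cholesky factorization $\hat\Sigma=LL^\top$. Then $\hat M_r=-L_{\pi_r,\pi_r}(L^{-1})_{\pi_r,S_{r-1}}$, so all the regressions together cost $O(d^3)$.

*Weighted moments.* Put $z=\Sigma^{-1/2}(x-y)/\sqrt d$, so that $w_y=e^{-|z|^2/2}$. Let $m_0=m$, $m_1$ and $m_2$ be the expectations of $w_y$, $w_yz$ and $w_yzz^\top$. These three random quantities have Euclidean or Frobenius norm at most 1.

For independent centered vectors of norm at most $b$ in a Hilbert space, the mean of $n$ terms has norm above $\alpha$ with probability at most $2e^{-n\alpha^2/(2b^2)}$ (Pinelis, 1994, Theorem 3.5). Take $b=2$. All three sample means are then within $\alpha$ of their expectations, except with probability $6e^{-n\alpha^2/8}$. Assume this event, and assume $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\alpha$. Note that $\alpha\le m^3/500$.

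Write $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}=I+E$, so that $\|E\|\le2\alpha\le1/2$. The weights used by the algorithm are $\hat w_y=e^{-z^\top(I+E)z/2}$. For $p=0,1,2$, the mean value theorem gives

$$|\hat w_y-w_y|\,|z|^p\le\alpha|z|^{p+2}e^{-|z|^2/4}\le9\alpha .$$

The sample moments $\hat m_p$ computed with $\hat w_y$ are thus within $10\alpha$ of $m_p$. In particular $\hat m_0\ge m/2$, and

$$\Big\|\frac{\hat m_p}{\hat m_0}-\frac{m_p}{m}\Big\|\le\frac{20\alpha}{m}+\frac{20\alpha}{m^2}\le\frac{40\alpha}{m^2}\le1\qquad(p=1,2).$$

*The matrix $\hat T$.* Let $\Psi=m_2/m-m_1m_1^\top/m^2$, and define $\hat\Psi$ in the same way from the $\hat m_p$. Since $|m_1/m|+|\hat m_1/\hat m_0|\le3/m$, we obtain $\|\hat\Psi-\Psi\|\le160\alpha/m^3$. Also $\|\Psi\|\le1/m$. Now

$$T_y=d\,\Sigma^{1/2}\Psi\Sigma^{-1/2},\qquad\hat T=d\,\Sigma^{1/2}\hat\Psi(I+E)\Sigma^{-1/2},$$

and therefore

$$\|\hat T-T_y\|\le d\sqrt\kappa\,\Big(\frac32\cdot\frac{160\alpha}{m^3}+\frac{2\alpha}{m}\Big)\le\frac{242\,d\sqrt\kappa\,\alpha}{m^3}<\tau .$$

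The nonzero off-diagonal entries of $T_y$ have absolute value at least $2\tau$, so Step 3 finds exactly these entries. By Proposition 1(a), it recovers the floor, and Step 4 returns a linear extension.

*The edges.* Fix any linear extension and any $i\in\pi_r$. Let $u$ and $\hat u$ be $e_i$ minus row $i$ of $M_r$ and of $\hat M_r$, respectively. Then $v=u-\hat u$ lies in $\mathbb R^{S_{r-1}}$, and $v^\top\Sigma u=v^\top\hat\Sigma\hat u=0$. Writing $|v|_\Sigma^2=v^\top\Sigma v$, we get

$$(1-\alpha)|v|_\Sigma^2\le v^\top\hat\Sigma v=v^\top(\hat\Sigma-\Sigma)u\le\alpha|v|_\Sigma|u|_\Sigma .$$

The vector $u$ is an orthogonal projection of $e_i$, so $|u|_\Sigma^2\le\Sigma_{ii}\le\|\Sigma\|$. Hence $|v|\le2\alpha\sqrt\kappa<\tau$, and Step 5 finds the support of every $M_r$. By Theorem 1(c) and Lemma 4(ii), the output is a floor condensation. For a tight model, it equals $\mathcal M^{\mathrm{sc}}$ by Lemma 4(ii). ∎
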